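# Alternating Minimization for Inpainting from Fourier Magnitudes: Global Convergence and Stagnation under Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inpainting from Fourier magnitudes asks for $d$ lost samples of a real signal of length $L$, given the other samples and the moduli of its unpadded discrete Fourier transform. We analyze the alternating minimization (Gerchberg–Saxton) method for this task when the Fourier phases are independent and uniform. First, suppose that packets of length at most $L/(\log L)^9$ are lost independently, with probability below a small absolute constant. Then, with high probability and for every magnitude spectrum, the method converges linearly to the signal from every starting point. It amplifies magnitude errors by at most an absolute constant. Second, the same holds for any fixed set of fewer than $cL/\log L$ lost samples. Third, this order is sharp for a single gap. If $CL/\log L\le d\le 0.33L$, white noise produces traps for the method with high probability. If moreover $d\le cL$, the usual zero initialization fails for a suitable spectrum. The constants $c,C$ are absolute and are not optimized.

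## I. Introduction

Clicks, dropouts and lost packets leave holes in a recording, and filling them is known as inpainting [1]. Bahrman, Krémé, Magron and Deleforge [2] studied the case where estimates of the Fourier magnitudes of the whole segment are also available. They proved that a gap shorter than about a third of the segment is determined for almost every signal. They proposed an alternating minimization (AM) method, related to those of Gerchberg–Saxton [3] and Fienup [4], and a convex relaxation (CR). Their experiments show frequent recovery and robustness to noise. They also show a decline for long segments, which the authors tentatively attribute to local minima. Neither method comes with a recovery guarantee, and the review [5] had already noted the lack of stable and efficient algorithms that exploit known samples.

Related guarantees fall into two groups. In the first, the measurements are randomized. Suitably initialized alternating minimization succeeds with Gaussian sensing vectors [6], [7]. With random masks, there are local results for alternating projections [8] and recent recovery results for the Gauss–Newton method [9]. In the second group, a plain Fourier transform is combined with a known random background. Yuan and Wang [10] prove uniqueness when about a quarter of the signal is unknown, and leave the convergence of the AM iteration open. The sequel [11] studies Douglas–Rachford methods, one of them convexified. We know of no published global recovery guarantee for AM in the inpainting setting.

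We give such a guarantee, and show where it stops, for signals with independent uniform Fourier phases and large $L$. The following statements hold with high probability.

- **Random packets.** AM restores a small constant fraction of the signal, lost in independent packets of length at most $L/(\log L)^9$. It does so from every starting point, for every magnitude spectrum, with a rate and a noise constant independent of $L$ (Theorem 2).
- **Fixed patterns.** The same holds for any fixed set of fewer than $cL/\log L$ samples. For $d\le cL$, the additional error is controlled by the largest $Le^{-cL/d}$ magnitudes (Theorem 1).
- **One long gap.** For $CL/\log L\le d\le0.33L$, global convergence fails for white noise. For $CL/\log L\le d\le cL$ and a suitable spectrum, AM started from zero never approaches the signal (Theorem 8).

Thus the same small fraction of lost samples can be harmless when split into random packets, and defeat AM when it forms one gap.

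The main tools are two uniform deviation bounds for nonlinear functions of Fourier coefficients. Their quadratic counterparts are due to Rudelson [12] for fixed sets, and to Bourgain–Tzafriri [13] and Tropp [14] for random sets of constant density. See [15] for a recent constant-density result in linear compressed sensing. The AM map is discontinuous and far from linear, so we give direct proofs. They borrow level-set decompositions from [16], [17], matching pursuit from [18], Maurey's sampling argument as used in [19], and the energy decrement of regularity lemmas [20].

Section II recalls the methods. Section III proves convergence, Section IV proves stagnation, and Section V concludes.

## II. Methods

### A. Problem setting

Let $x^\natural\in\mathbb R^L$, let $\Phi$ be the unitary discrete Fourier transform (DFT), and let $X=\Phi x^\natural$. The samples in a known set $S$ are lost. We write $d=|S|$ and $\rho=d/L$. We observe the other samples and an estimate $b\in\mathbb R_+^L$ of $|X|$.

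Write $X_k=a_k\theta_k$, where $a_k=a_{-k}\ge0$, $|\theta_k|=1$ and $\theta_{-k}=\bar\theta_k$, with indices modulo $L$. Our standing assumption is:

> The phases $\theta_k$, $0<k<L/2$, are independent and uniform on the unit circle.

The signs at the real frequencies $0$ and $L/2$ are arbitrary. White Gaussian noise satisfies this assumption.

Throughout, $L$ is larger than an absolute constant and $\|\cdot\|$ is the Euclidean norm. Within proofs, $C$ denotes absolute constants that may change from line to line.

### B. Alternating minimization

Let $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$. A *starting point* is any real $x^{(0)}$ equal to $x^\natural$ off $S$. The AM method [2, Algorithm 1] keeps the known samples and updates
$$x^{(i+1)}_S=\big(\Re\,\Phi^*(b\odot\operatorname{sgn}\Phi x^{(i)})\big)_S .\tag{1}$$
An iteration costs two fast Fourier transforms. The experiments in [2] use the *zero initialization* $x^{(0)}_S=0$.

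### C. Convex relaxation

Let $P=\Phi\operatorname{diag}(1_S)\Phi^*$, so that $(I-P)X$ is known. Put $\tilde m=(I-P)[-\operatorname{diag}(b),\,X]$. The CR method of [2] is the semidefinite program
$$\min\ \operatorname{trace}(\tilde m^*\tilde m\,U)\quad\text{s.t.}\quad U\in\mathbb C^{(L+1)\times(L+1)},\ U\succeq0,\ \operatorname{diag}U=\mathbf 1.\tag{2}$$

## III. Global convergence: statement and proof

Let $\|a\|_{(m)}$ be the Euclidean norm of the $m$ largest entries of $a$, with $\|a\|_{(0)}=0$. There are absolute constants $c,C>0$ and $\kappa<1$ for which the following hold.

**Theorem 1 (fixed pattern).** *Fix $S$ with $1\le d\le cL$, and let $m=\lfloor Le^{-cL/d}\rfloor$. With probability at least $1-L^{-10}$ over the phases, for all $a$, all $b$, all starting points and all $i$,*
$$\|x^{(i)}-x^\natural\|\le\kappa^i\|x^{(0)}-x^\natural\|+C\|b-a\|+C\|a\|_{(m)}.$$
*The last term vanishes if $d<cL/\log L$.*

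**Theorem 2 (random packets).** *Cut the signal into consecutive packets of length $\ell$, the last possibly shorter, where $1\le\ell\le L/(\log L)^9$. Let each packet be lost with probability $p\le c$, independently of the others and of the phases. With probability at least $1-L^{-10}$, for all $a$, all $b$, all starting points and all $i$,*
$$\|x^{(i)}-x^\natural\|\le\kappa^i\|x^{(0)}-x^\natural\|+C\|b-a\|.$$

The magnitudes, their errors and the starting point may be chosen after the phases and $S$ are revealed. The same estimates also apply to CR.

**Corollary 3.** *Assume the setting of Theorem 2, or that of Theorem 1 with $d<cL/\log L$. With probability at least $1-L^{-10}$, for every $a$ with positive entries, the only solution of (2) with $b=a$ is $\tilde\theta\tilde\theta^*$, where $\tilde\theta=(\theta,1)$.*

### A. One frequency

Define $\psi(X,z)=|X|\operatorname{sgn}(X+z)-X$. This is the error left in a coefficient with error $z$ once its modulus is corrected. It can be twice as large as $z$. On average over the phase, however, it is smaller, even if the magnitude is chosen after the phase.

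**Lemma 4.** *There is a Lipschitz function $\nu:\mathbb C\to\mathbb R$, positively homogeneous of degree one, with $0\le\nu(z)\le2|z|$, such that*
$$|\psi(a\theta,z)|\le\nu(\bar\theta z)\qquad(a\ge0,\ |\theta|=1),$$
*and whose mean $\kappa_0$ on the unit circle is less than one. This holds for any unimodular value of $\operatorname{sgn}0$.*

*Proof.* By rotation, scaling and conjugation, take $\theta=1$, $a>0$ and $z=e^{\mathrm i\phi}$ with $0\le\phi\le\pi$. For $0<\phi<\pi$, let $\beta=\arg(a+z)\in(0,\phi)$. The law of sines gives
$$|\psi|=2a\sin(\beta/2)=\frac{\sin(\phi-\beta)}{\cos(\beta/2)}.$$
If $\phi\le\pi/2$, this is at most $\nu_0(\phi):=\sin\phi$.

If $\phi>\pi/2$, the maximum $\nu_0(\phi)$ over $\beta$ is attained at an interior point. There $\cot(\phi-\beta)=t/2$, where $t=\tan(\beta/2)$. Hence
$$\phi=\frac\pi2+2\arctan t-\arctan\frac t2,\qquad \frac{d\phi}{dt}=\frac6{(1+t^2)(4+t^2)},\qquad\nu_0^2=\frac{4(1+t^2)}{4+t^2}.$$
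As $t$ runs over $(0,\infty)$, $\phi$ increases from $\pi/2$ to $\pi$. So $\nu_0$ extends continuously to $[0,\pi]$, with $\nu_0(0)=0$ and $\nu_0(\pi)=2$. These values also bound $|\psi|$ at the endpoints. Finally,
$$\int_0^\pi\nu_0^2\,d\phi=\frac\pi4+24\int_0^\infty\frac{dt}{(4+t^2)^2}=\pi .$$
Since $\nu_0$ is not constant, its mean is less than one by Cauchy–Schwarz. Take a sufficiently close Lipschitz majorant bounded by $2$, and extend it evenly in $\phi$ and homogeneously. ∎

### B. Reduction to two uniform estimates

We use sequences with values in $\mathbb H=\mathbb C^2\simeq\mathbb R^4$, with the real inner product. The DFT acts on each complex component. Let $E_S$ be the space of transforms of sequences supported in $S$. The projection $P$ onto $E_S$ has diagonal entries $\rho$, so
$$|H_k|^2\le\rho\|H\|^2\qquad(H\in E_S).\tag{3}$$

Call a family of random functions $f_k:\mathbb H\to\mathbb R$ *admissible* if the indices split into mutually independent groups of size at most two, and
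$$\mathbb Ef_k(z)=0,\qquad f_k(sz)=s^2f_k(z)\ \ (s\ge0),\qquad|f_k(z)-f_k(z')|\le(|z|+|z'|)|z-z'|.$$
Then $|f_k(z)|\le|z|^2$. For a fixed sequence $z$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_kf_k(z_k)\Big|>2\Big(t\sum_k|z_k|^4\Big)^{1/2}\Big)\le2e^{-t}.\tag{4}$$

**Proposition 5.** *Let $\varepsilon>0$, and let $c>0$ be small enough in terms of $\varepsilon$. Take $S,m$ as in Theorem 1 and an admissible family. With probability at least $1-L^{-11}$, for every $H\in E_S$ there is a set $T$ with $|T|\le m$ and $|\sum_{k\notin T}f_k(H_k)|\le\varepsilon\|H\|^2$.*

**Proposition 6.** *Let $\varepsilon>0$. Let $c$ be small enough and $L$ large enough in terms of $\varepsilon$. Take $S$ as in Theorem 2 and an admissible family independent of $S$. With probability at least $1-L^{-11}$, every $H\in E_S$ satisfies $|\sum_kf_k(H_k)|\le\varepsilon\|H\|^2$.*

*Proof of Theorems 1 and 2.* In Theorem 2, Hoeffding's inequality gives $\rho\le4c$ with probability at least $1-L^{-11}$, and we put $m=0$. Set $f_k=0$ at the real frequencies, and elsewhere
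$$f_k(w,z)=C_1^{-1}|w|\big(\nu(\bar\theta_kz)-\kappa_0|z|\big).$$
This family is admissible for a large absolute constant $C_1$.

Let $H$ and $H'$ be the transforms of $x^{(i)}-x^\natural$ and $x^{(i+1)}-x^\natural$. Both errors are real and supported in $S$. By (1),
$$\|H'\|^2=\Re\langle H',\,b\odot\operatorname{sgn}(X+H)-X\rangle\le\sum_k|H'_k||\psi(X_k,H_k)|+\|H'\|\|b-a\|.$$
If $H,H'\ne0$, apply the relevant proposition to the pair $(H'/\|H'\|,H/\|H\|)$. Use Lemma 4 off $T$, the bound $|\psi(X_k,H_k)|\le2a_k$ on $T$, and (3) at the real frequencies. This gives
$$\|H'\|\le(\kappa_0+2C_1\varepsilon+4\rho)\|H\|+2\|a\|_{(m)}+\|b-a\|.$$
The inequality is immediate if $H$ or $H'$ vanishes. For small $\varepsilon$ and $c$, the first factor is at most $\kappa=(1+\kappa_0)/2$. Iterating proves both theorems. ∎

*Proof of Corollary 3.* The matrix $\tilde\theta\tilde\theta^*$ has value zero, so every solution satisfies $\tilde mU=0$. Its last column $(z,1)$ has $|z_k|\le1$. Therefore $H=a\odot z-X$ satisfies $PH=H$ and $\Re(\bar\theta_kH_k)\le0$.

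Apply the propositions to $(0,H)$, with $f_k(w,z)=\frac12[(\Re\bar\theta_kz)_+^2-|z|^2/4]$ at the nonreal frequencies and $f_k=0$ otherwise. By (3), $\frac18(1-2\rho)\|H\|^2\le\varepsilon\|H\|^2$. Hence $H=0$ and $z=\theta$. All Gram vectors of $U$ are then parallel to the last one, which determines $U$. ∎

### C. Fixed patterns: proof of Proposition 5

Take $\|H\|=1$ and a small $\eta\in(0,1/2]$. Put
$$M=\max(m,1/\rho),\qquad\tau_j=2^{1-j}M^{-1/2}.$$
Let $J$ be the least integer with $L\tau_J^2\le\eta$. The definition of $m$ gives $\log(L/M)\le c/\rho+\log2$. Also $J\le C_\eta+\log(L/M)$, where $C_\eta$ depends only on $\eta$.

*Greedy approximation.* For a frequency $k$ and one of the eight signed basis vectors $\mathbf e$ of $\mathbb R^4$, let $g_{k,\mathbf e}=\rho^{-1}P(\mathbf e\,\delta_k)$. Then $\|g_{k,\mathbf e}\|^2=1/\rho$, and $\langle R,g_{k,\mathbf e}\rangle=\langle R_k,\mathbf e\rangle/\rho$ for $R\in E_S$.

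Start with $R=H$ and run stages $j=0,\dots,J$. During stage $j$, while some $|R_k|>\eta\tau_j$, choose $\mathbf e$ with $\langle R_k,\mathbf e\rangle>\eta\tau_j/2$ and subtract $(\eta\tau_j/2)g_{k,\mathbf e}$ from $R$. Each subtraction lowers $\|R\|^2$ by at least $\eta^2\tau_j^2/(4\rho)$.

Let $A^j=H-R$ at the end of stage $j$. Let $N_j$ be the number of subtractions in stages $0,\dots,j$. Summing a geometric series gives
$$\|H-A^j\|_\infty\le\eta\tau_j,\qquad\sum_jN_j\tau_j^2\le6\rho/\eta^2.\tag{5}$$

*Level sets.* Let $T_j$ be the set of $k$ for which $j$ is the first index with $|A^j_k|>\tau_j$. On $T_j$ we have $|H_k|>\tau_j/2$, so $\sum_j\tau_j^2|T_j|\le4$. Moreover $|T_0|<M$, and $T_0$ is empty if $M=1/\rho$, by (3). We take $T=T_0$, so that $|T|\le m$.

For $j\ge1$ and $k\in T_j$, we have $|H_k|\le3\tau_j$ and $|A^j_k|\le4\tau_j$. Outside all the $T_j$, we have $|H_k|\le2\tau_J$. Hence
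$$\Big|\sum_{k\notin T}f_k(H_k)\Big|\le32\eta+\sum_{j=1}^J\Big|\sum_{k\in T_j}f_k(A_k^j)\Big|.\tag{6}$$

*Union bound.* The sequence $A^j1_{T_j}$ is determined by a multiset of $N_j$ labels $(k,\mathbf e,\text{stage})$, taken from an alphabet of size $Q=8L(J+1)$. Let $w=\rho M/Q\le1/2$. The sum of $w^N$ over all multisets, $N$ being their size, is $(1-w)^{-Q}\le e^{2\rho M}$.

For each $j\ge1$ and each multiset of size $N$, apply (4) with
$$t=N\log(1/w)+2\rho M+\eta^2M+j.$$
All these bounds hold together with probability at least $1-2e^{-\eta^2M}$. Let $t_j$ be the value of $t$ for the multiset produced by $H$. We have $\log(1/w)\le2c/\rho+\log(1/\rho)+C_\eta$. So (5) gives
$$\sum_jt_j\tau_j^2\le6\eta^{-2}\big(2c+\rho\log(1/\rho)+C_\eta\rho\big)+C(\rho+\eta^2)\le C\eta^2$$
once $c$ is small. By Cauchy–Schwarz, the last sum in (6) is at most
$$32\sum_j(t_j\tau_j^2)^{1/2}(\tau_j^2|T_j|)^{1/2}\le C\eta.$$
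Choose $\eta$ so that (6) is at most $\varepsilon$.

Finally, either $1/\rho>(\log L)/(2c)$ or $m\ge\sqrt L/2$. Since $L\ge1/c$, the failure probability is at most $L^{-11}$ for small $c$. ∎

### D. Isolated losses

The logarithm in Proposition 5 is the cost of naming frequencies. When $S$ is random, it can be removed.

**Lemma 7.** *For every $\varepsilon>0$ there are $p_1>0$ and $q_0$ with the following property. Let $q\ge q_0$, and let $(f_k)_{k\in\mathbb Z_q}$ be admissible. Let $S\subset\mathbb Z_q$ contain each point with probability $p_1$, independently of everything else. With probability at least $1-\exp(-q^{1/8})$, every $H\in E_S$ satisfies $|\sum_kf_k(H_k)|\le\varepsilon\|H\|^2$.*

*Proof.* Here $\Phi$ has size $q$. We choose, in this order, a small $\eta$, then $\sigma=\eta^3$, a large $\Lambda_0$, a small $p_1\le\sigma$, and a large $q_0$. Let $H=\Phi h$ with $\|h\|^2=q$. We show that the sum is at most $C\eta q$ in absolute value.

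For $1\le s\le q$, a stars-and-bars count gives
$$\#\{z\in\mathbb Z^{4q}:\ z\text{ has at most }s\text{ nonzero entries},\ \|z\|_1\le q\}\le(Cq/s)^{2s}.\tag{7}$$
Note that an integer vector satisfies $\|z\|_1\le\|z\|^2$.

*Step 1: scales.* Put $\Lambda_{n+1}=\Lambda_n^{1.1}$, and let $n_*$ be the first index with $\Lambda_{n_*}\ge q^{1/3}$. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be affine in between. Put $\chi_n(r)=\chi(r/\Lambda_{n+1})-\chi(r/\Lambda_n)$. Split $f_k(z)$ into:

- a low part $\chi(|z|/\Lambda_0)f_k(z)$;
- the parts $f_k^n(z)=\chi_n(|z|)f_k(z)$, for $0\le n<n_*$;
- a high part $(1-\chi(|z|/\Lambda_{n_*}))f_k(z)$.

By homogeneity, (4) applies to each part, with $z_k$ multiplied by the square root of the cutoff.

*Step 2: the high and low parts.* By Hoeffding's inequality, outside probability $5q\exp(-q^{0.2})$, we have $|S|\le2p_1q$ and all off-diagonal entries of $P$ have modulus at most $q^{-0.4}$.

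The high part involves at most $q^{1/3}$ frequencies. Gershgorin's theorem for the corresponding principal submatrix of $P$ bounds their energy by $(2p_1+q^{-1/15})q\le\eta q$.

The low part is $C\Lambda_0$-Lipschitz and vanishes for $|z|\ge2\Lambda_0$. Round the real coordinates of $h$ to integers, toward zero. This changes the sum of the low parts by at most $C\Lambda_0\sqrt{p_1}\,q$. By (7), there are at most $\exp(Cp_1q\log(1/p_1))$ rounded vectors. By (4), outside probability $2e^{-p_1q}$, all their sums are at most $C\Lambda_0^2\sqrt{p_1\log(1/p_1)}\,q$ in absolute value. Both quantities are at most $\eta q$ for small $p_1$.

*Step 3: nested dictionaries.* Fix $n<n_*$ and write $\Lambda=\Lambda_n<q^{1/3}$. Let $\mathcal G_n$ consist of the vectors $g=\Phi^*\tilde G$, where $\tilde G$ is an integer vector with $\|\tilde G\|^2\le q$ and at most $64q/(\eta\Lambda)^2$ nonzero real coordinates. By (7), $\log|\mathcal G_n|\le q\Lambda^{-1.9}$.

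Put $g^\flat=g\,1_{\{|g|\le\Lambda^{3/4}\}}$, so that $\sum_t|g_t^\flat|^4\le q\Lambda^{1.5}$. Apply Hoeffding's inequality to $S$. Outside probability $\exp(-q\Lambda^{-1.9})$,
$$\|g^\flat1_S\|^2\le\sigma\|g\|^2+q\Lambda^{-0.2}\qquad\text{for all }g\in\mathcal G_n.\tag{8}$$
Define
$$\mathcal U_n=\{\sigma^{-1}g^\flat1_{S\setminus S'}:\ g\in\mathcal G_n,\ |S'|\le q/\Lambda\},\qquad\mathcal B_n=\mathcal U_n+\dots+\mathcal U_{n_*-1},$$
with $\mathcal B_n=\{0\}$ for $n\ge n_*$. These sets depend only on $S$ and contain zero. We have $\log|\mathcal U_n|\le q\Lambda^{-0.9}$. Since $1.1^{12}>3$,
$$\log|\mathcal B_{n+12}|\le2q\Lambda^{-2.7}.\tag{9}$$
The numbers $\Gamma_n=\operatorname{dist}(h,\mathcal B_n)^2$ are nondecreasing in $n$ and lie in $[0,q]$.

Let $B$ be a point of $\mathcal B_{n+12}$ nearest to $h$. Then $R=h-B$ is supported in $S$, and $\|R\|^2=\Gamma_{n+12}\le q$. Let $S'=\{t:|R_t|>\Lambda^{1/2}\}$, so that $|S'|\le q/\Lambda$. We treat $R1_{S\setminus S'}$ and $R1_{S'}$ separately, measuring errors by
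$$\mathcal E_n(W)=\sum_k|W_k|^2\,1_{\{|W_k|\ge\eta\Lambda/4\}}.$$

*Step 4: the small samples.* Let $W^n=\Phi(R1_{S\setminus S'})$. Let $G$ retain the entries of $W^n$ of modulus at least $\eta\Lambda/4$. Then
$$\mathcal E_n(W^n)=\|G\|^2=\langle R1_{S\setminus S'},\Phi^*G\rangle.$$
Round $G$ toward zero to an integer vector $\tilde G$. Then $g=\Phi^*\tilde G$ lies in $\mathcal G_n$, and $\|g\|\le\|G\|$.

Replacing $\Phi^*G$ by $g$ changes the inner product by at most $8q/(\eta\Lambda)$. Replacing $g$ by $g^\flat$ changes it by at most $\Lambda^{1/2}\cdot q\Lambda^{-3/4}$. Therefore $u=\sigma^{-1}g^\flat1_{S\setminus S'}\in\mathcal U_n$ satisfies, using (8),
$$\langle R,u\rangle\ge\sigma^{-1}(\|G\|^2-q\Lambda^{-0.2}),\qquad\|u\|^2\le\sigma^{-2}(\sigma\|G\|^2+q\Lambda^{-0.2}).$$
Since $B+u\in\mathcal B_n$, we have $\Gamma_n\le\|R-u\|^2$. Expanding the square gives
$$\mathcal E_n(W^n)\le\sigma(\Gamma_{n+12}-\Gamma_n)+3\sigma^{-1}q\Lambda^{-0.2}.\tag{10}$$
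The first term telescopes over $n$. This is what avoids a factor depending on the number of scales.

*Step 5: the large samples.* The real coordinates of $R1_{S'}$ have $\ell^1$ norm at most $2q\Lambda^{-1/2}$. Round them independently and without bias to adjacent multiples of $\Lambda^{2.2}$. The result is $\Lambda^{2.2}z$, where $z$ is an integer vector with $\mathbb E\|z\|_1\le2q\Lambda^{-2.7}$. Put $\Delta^n=\Phi(R1_{S'}-\Lambda^{2.2}z)$.

Each real coordinate of $\Delta^n$ is a sum of independent centered variables. They are bounded by $\Lambda^{2.2}/\sqrt q\le\Lambda^{0.7}$ and have total variance at most $2\Lambda^{1.7}$. Bernstein's inequality gives
$$\mathbb P(|\Delta_k^n|\ge s)\le8\exp(-\eta s\Lambda^{-0.7}/C)\qquad(s\ge\eta\Lambda/4).$$
Hence $\mathbb E\,\mathcal E_n(\Delta^n)\le q/(3\Lambda)$ for large $\Lambda_0$. By Markov's inequality, we can fix a rounding with
$$\|z\|_1\le6q\Lambda^{-2.7},\qquad\mathcal E_n(\Delta^n)\le q/\Lambda.\tag{11}$$

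Now set
$$A^n=\Phi(B+\Lambda^{2.2}z)=H-W^n-\Delta^n.$$
By (7) and (9), $A^n$ belongs to a set that depends only on $S$ and has at most $\exp(2q\Lambda^{-2.6})$ elements. Condition on $S$, and apply (4) to every element with $t=3q\Lambda^{-2.6}$.

If $|A^n_k|\ge\Lambda$, then one of $|H_k|,|W^n_k|,|\Delta^n_k|$ is at least $|A_k^n|/3$. So $\sum_k\chi_n(|A^n_k|)|A^n_k|^2\le27q$. Also $|A_k^n|^2\le4\Lambda^{2.2}$ wherever $\chi_n(|A^n_k|)\neq0$. Thus, outside probability $2\exp(-q\Lambda^{-2.6})$ and for all $h$,
$$\Big|\sum_kf_k^n(A_k^n)\Big|\le36q\Lambda^{-0.2}.\tag{12}$$

*Step 6: summation.* For all $z,z'\in\mathbb H$,
$$|f_k^n(z)-f_k^n(z')|\le C\eta|z|^2\,1_{\{\Lambda_n/2\le|z|\le4\Lambda_{n+1}\}}+8\eta^{-2}|z-z'|^2\,1_{\{|z-z'|\ge\eta\Lambda_n/2\}}.$$
Indeed, $\chi_n$ is supported in $[\Lambda_n,2\Lambda_{n+1}]$ and $|\chi_n'(r)|\le2/r$, which gives the first term when $|z-z'|\le\eta|z|$. Otherwise $\max(|z|,|z'|)\le2|z-z'|/\eta$, which gives the second.

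Take $z=H_k$ and $z'=A_k^n$, and sum over $k$ and $n$. Each number belongs to at most two intervals $[\Lambda_n/2,4\Lambda_{n+1}]$. By (10)–(12),
$$\sum_{n<n_*}\Big|\sum_kf_k^n(H_k)\Big|\le C\eta q+C\eta^{-2}\Big(12\sigma+\sigma^{-1}\sum_n\Lambda_n^{-0.2}\Big)q\le C\eta q$$
for large $\Lambda_0$. There are $O(\log\log q)$ scales, and $q\Lambda_n^{-2.6}\ge q^{2/15}$. So the total failure probability is at most $\exp(-q^{1/8})$ for large $q$. ∎

### E. Packets: proof of Proposition 6

Within a band of about $L/\ell$ frequencies, a packet behaves like a bounded number of samples. Let $q=\lfloor L/\ell\rfloor$. Take $p_1$ from Lemma 7 with accuracy $\varepsilon/2$, and an integer $K\ge16/\varepsilon^2$.

Say that $j\in\mathbb Z_q$ is *near* a sample $t$ if $j/q-t/L$ is within $K/q$ of an integer. Each packet is near at most $2K+2$ indices, and each index is near at most $4K+3$ packets.

For every such packet–index pair, toss an independent coin with probability of heads $p_2=p_1/(4K+3)$. If $c\le p_2^{2K+2}$, we can couple the losses with the coins so that every lost packet has only heads. Different indices receive a head independently, each with probability at most $p_1$. Hence all indices near $S$ lie in a random set $S^*\subset\mathbb Z_q$ distributed as in Lemma 7.

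Apply that lemma to $S^*$ and each family $(f_{s+k})_{0\le k<q}$, $s\in\mathbb Z_L$. Since $q\ge(\log L)^9-1$, the total failure probability is at most $L\exp(-q^{1/8})\le L^{-11}$.

Let $H=\Phi h\in E_S$, and let $h^s$ be the inverse DFT of size $q$ of $(H_{s+k})_{0\le k<q}$. Parseval's identity gives $\sum_s\|h^s\|^2=q\|h\|^2$ and
$$\sum_s|h^s_j|^2=\frac1q\sum_t|h_t|^2\Big|\sum_{k=0}^{q-1}e^{2\pi\mathrm ik(j/q-t/L)}\Big|^2.$$
The last factor, summed over all $j$ not near $t$, is at most $q^2/K$. Therefore $\sum_s\|h^s1_{\mathbb Z_q\setminus S^*}\|^2\le q\|h\|^2/K$.

Compare $h^s$ with its restriction to $S^*$, using the Lipschitz condition on $f_k$. Each frequency belongs to $q$ bands, so
$$q\Big|\sum_kf_k(H_k)\Big|\le\sum_s\Big(\frac\varepsilon2\|h^s\|^2+2\|h^s\|\,\|h^s1_{\mathbb Z_q\setminus S^*}\|\Big)\le q\Big(\frac\varepsilon2+\frac2{\sqrt K}\Big)\|h\|^2.$$
This is at most $q\varepsilon\|H\|^2$. ∎

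## IV. Stagnation in a long gap: statement and proof

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $S$ consist of $d\ge CL/\log L$ consecutive samples, and let the magnitudes be exact, $b=a$.*

*(a) Suppose $d\le0.33L$ and $x^\natural\sim\mathcal N(0,I)$. With probability at least $1-L^{-10}$, there is a nonempty open set of starting points for which $\|x^{(i)}-x^\natural\|^2\ge L/(2d)$ for all $i$. Moreover, the loss $\||\Phi x|-b\|^2$, restricted to signals with the known samples, has a local minimizer other than $x^\natural$.*

*(b) Suppose $d\le cL$. There is a spectrum $a$ with positive entries such that, with probability at least $1-L^{-10}$ over the phases, the zero initialization gives*
$$\|x^{(i)}-x^\natural\|^2\ge e^{-CL/d}\|x^\natural\|^2\qquad\text{for all }i.$$

In both proofs, we place the time origin at the center $t_0$ of the gap. The transform of $z$ becomes $L^{-1/2}\sum_tz_te^{-2\pi\mathrm ik(t-t_0)/L}$, for $k\in\mathbb Z$. This changes neither the moduli nor the law of the phases at $0<k<L/2$. We keep the names $X,H,H'$.

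The transform of a signal supported in $S$ is now a trigonometric polynomial in $k$, with frequencies in $[-\rho/2,\rho/2]$. The iteration (1) reads
$$H'_k=\rho\sum_{j=0}^{L-1}D(k-j)\,\psi(X_j,H_j),\qquad D(n)=\frac{\sin\pi\rho n}{d\sin(\pi n/L)}.\tag{13}$$
We have $|D|\le1$, $|D(n+1)-D(n)|\le\pi\rho$, and $\rho|D(n)|\le1/(2\operatorname{dist}(n,L\mathbb Z))$.

### A. White noise: proof of (a)

We find a band in which the spectrum can be reflected with almost no change of magnitudes. We then show that a barrier in the loss separates the reflected signal from the true one.

*A rare band.* Let $K\ge4$ be a large constant, and put $\omega_n=\rho(1+\rho|n|)^{-2}$. For an integer $k_0\in[L/8,3L/8]$, define
$$u_k=D(k-k_0)+D(k+k_0),\qquad X_k^*=u_k+\mathrm i(-1)^k.$$
The real sequence $u$ is the transform of a cosine restricted to $S$, and $u_{k_0}=1+O(1/d)$. Consider the two independent events
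$$|X_k-X_k^*|\le\frac1K\ \ \text{for }|k-k_0|\le\frac K\rho,\qquad\sum_{K/\rho<|n|\le\sqrt L}\omega_n|X_{k_0+n}|^2\le\frac4K.$$
The first has probability at least $e^{-C_K/\rho}$, where $C_K$ depends only on $K$. This is at least $L^{-1/4}$ if the constant in the theorem is large. The second has probability at least $1/2$, by Markov's inequality.

There are at least $\sqrt L/20$ centers whose ranges are disjoint. So, with probability at least $1-L^{-10}$, both events hold for some $k_0$, and also $\max_k|X_k|\le\log L$. For this center,
$$\sum_{|n|>K/\rho}\omega_n(1+|X_{k_0+n}|^2)\le7/K.\tag{14}$$

*The barrier.* For a real error supported in $S$ with transform $H$, put
$$y_k=\big||X_k+H_k|-|X_k|\big|,\qquad\mathcal L(H)=\sum_{k=0}^{L-1}y_k^2.$$
We claim that, for an absolute constant $c_2>0$ and all large $K$,
$$\Re H_{k_0}=-u_{k_0}\quad\Longrightarrow\quad\mathcal L(H)\ge c_2/\rho.\tag{15}$$
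Suppose that $\rho\mathcal L(H)\le\epsilon\le1$. Then $\sum_{n\in\mathbb Z}\omega_ny_{k_0+n}^2\le C\epsilon$. Define
$$r_k=|X_k^*+H_k|^2-|X^*_k|^2=v_k+2(-1)^k\Im H_k,\qquad v_k=2u_k\Re H_k+|H_k|^2.$$
We have $|H_k|\le2|X_k|+y_k$. Thus $|r_k|\le C(y_k+y_k^2+1/K)$ for $|k-k_0|\le K/\rho$, and $|r_k|\le C(1+|X_k|^2+y_k^2)$ elsewhere. By (14) and Cauchy–Schwarz,
$$\sum_n\omega_n|r_{k_0+n}|\le C(\sqrt\epsilon+1/K).$$

The sequence $v$ has frequencies in $[-\rho,\rho]$, while $(-1)^k\Im H_k$ has frequencies in $\frac12+[-\rho/2,\rho/2]$. Fix a smooth $\zeta$ equal to one on $[-1,1]$ and supported in $[-1.01,1.01]$. Since $\rho\le0.33$, the filters with transfer functions $\zeta(s/\rho)$ and $\zeta((2s-1)/\rho)$ extract the two terms of $r$. Their kernels are bounded by $C\omega_n$. Hence
$$|v_{k_0}|+|\Im H_{k_0}|\le C(\sqrt\epsilon+1/K).$$
But $\Re H_{k_0}=-u_{k_0}$ gives $v_{k_0}=-u_{k_0}^2+(\Im H_{k_0})^2$. This is impossible when $\epsilon$ and $1/K$ are small, which proves (15).

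*The trap.* Take $H=-2u$. Then $y_k\le2/K$ within $K/\rho$ of $\pm k_0$, and $y_k\le2|u_k|$ elsewhere. So $\mathcal L(-2u)\le C/(K\rho)$. For large $K$, the open set
$$\mathcal O=\{H:\ \mathcal L(H)<c_2/\rho,\ \Re H_{k_0}<-u_{k_0}\}$$
is therefore nonempty.

The convex function $x\mapsto\|\Phi x-b\odot\operatorname{sgn}\Phi x^{(i)}\|^2$ majorizes the loss and equals it at $x^{(i)}$. Among real signals with the known samples, it is minimized at $x^{(i+1)}$. So on the whole segment from $x^{(i)}$ to $x^{(i+1)}$, the loss is at most its value at $x^{(i)}$. By (15), AM cannot leave $\mathcal O$. In $\mathcal O$, (3) gives $\|H\|^2\ge u_{k_0}^2/\rho\ge1/(2\rho)$.

Finally, the loss is coercive, so it attains its minimum on the half-space $\Re H_{k_0}\le-u_{k_0}$. By (15), this happens in the interior. ∎

### B. The zero initialization: proof of (b)

We build a comb spectrum. Each tooth has a small probability of trapping the iteration, whatever happens at the other frequencies.

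*A stable wrong state.* Let $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$. Consider the operator on $L^2[-\frac12,\frac12]$ with kernel $\operatorname{sinc}(s-s')$, as in [21]. It is a compression of a projection, so its largest eigenvalue $\gamma$ is at most one. Its kernel is positive except at two corners. So it has a corresponding smooth eigenfunction $\varphi$ that is strictly positive on the closed interval.

Euler's product gives $\operatorname{sinc}s\ge(1-s^2)(1-\frac23s^2)$ for $|s|\le1$. Testing on the constant function gives
$$\gamma\ge\int_{-1}^1(1-|s|)(1-s^2)(1-\tfrac23s^2)\,ds=\tfrac{23}{30}>\tfrac34.$$
Put
$$\lambda=\frac1\gamma-1\in\Big[0,\frac13\Big),\qquad r=\frac{1-2\lambda^2}{\sqrt2(1+2\lambda)},\qquad\xi=1+re^{3\pi\mathrm i/4}.$$
Then $|\xi|=r+\sqrt2\lambda$. Consequently $\Psi(z)=\frac12[\psi(\xi,z)+\psi(\bar\xi,z)]$ satisfies $\gamma\Psi(-1)=-1$.

At $z=-1$, the real derivatives of $\psi(\xi,\cdot)$ and $\psi(\bar\xi,\cdot)$ are $|\xi|/r$ times the projections onto two perpendicular lines. So the derivative of $\gamma\Psi$ is the identity multiplied by
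$$\frac{\gamma|\xi|}{2r}=\frac{1+2\lambda+2\lambda^2}{2(1+\lambda)(1-2\lambda^2)}.$$
This is less than one because $6\lambda^2+4\lambda^3<1$. Hence there are constants $0<\delta<r/2$ and $\kappa_1<1$ such that
$$|z+1|\le\delta\quad\Longrightarrow\quad|\gamma\Psi(z)+1|\le\kappa_1\delta.\tag{16}$$
The map $\psi$ is Lipschitz near $\{\xi,\bar\xi\}\times\{|z+1|\le\delta\}$.

*The spectrum.* Let $R$ be a large integer, and assume $\rho\le R^{-2}$. The constants in $O(\cdot)$ below do not depend on $R$. Place integer centers $k_0$ throughout $[L/8,3L/8]$, with spacing $\lceil R(\log L)/\rho\rceil$.

On the tooth $W=\{k:|k-k_0|\le1/(2\rho)\}$, put $\varphi_k=\varphi(\rho(k-k_0))$ and
$$X_k^*=\begin{cases}R(\gamma^{-1}-\Re\xi)\varphi_k&\text{if }R\text{ divides }k-k_0,\\ \xi\varphi_k&\text{otherwise, if }k-k_0\text{ is even},\\ \bar\xi\varphi_k&\text{otherwise.}\end{cases}$$
We call the entries of the first kind *spikes*. They position the starting point but have little effect on later steps. Set $a_k=a_{-k}=|X_k^*|$ on the teeth, and $a_k=1/(R\log L)$ elsewhere.

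Each tooth has $\sum_{k\in W}a_k=O(1/\rho)$. The decay of $D$ and a harmonic sum give
$$\rho\sum_{j\notin W}|D(k-j)|a_j=O(1/R)\qquad(k\in W).\tag{17}$$
Every error vector, including $H^{(0)}=-PX$, is the image under $P$ of a vector bounded entrywise by $2a$. By (17) and the increment bound on $D$,
$$|H_{k+1}-H_k|=O(1/R)\qquad(k,k+1\in W).\tag{18}$$

*Invariance.* Call a tooth *bad* if $|X_k-X_k^*|\le a_k/R$ on it. We claim that on a bad tooth all iterates satisfy
$$|H_k/\varphi_k+1|\le\delta\qquad(k\in W).\tag{19}$$
For the initial error, use (17), pair neighboring frequencies, and approximate integrals by Riemann sums of mesh at most $R\rho\le1/R$. This gives
$$H_k^{(0)}=-\big(\Re\xi+(\gamma^{-1}-\Re\xi)\big)\gamma\varphi_k+O(1/R)=-\varphi_k+O(1/R).$$

Now assume (19), and apply (13). Frequencies outside $W$ contribute $O(1/R)$, by (17). So do the $O(1/(R\rho))$ spikes, since $|\psi(X_j,H_j)|\le2|H_j|$. Pair the remaining neighboring frequencies, using (18) and the homogeneity and Lipschitz continuity of $\psi$. Since $D(n)=\operatorname{sinc}(\rho n)+O(d^{-2})$ for $|n|\le1/\rho$, we obtain
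$$H'_k=\rho\sum_{j\in W}\operatorname{sinc}(\rho(k-j))\,\varphi_j\,\Psi(H_j/\varphi_j)+O(1/R).$$
The weights multiplying $\Psi$ are nonnegative, and their sum is $\gamma\varphi_k+O(\rho)$. By (16),
$$|H'_k/\varphi_k+1|\le\kappa_1\delta+O(1/R).$$
Fixing $R$ large enough proves (19) by induction.

*Counting.* The number $n$ of teeth is of order $d/(R\log L)$, so $n\ge L^{3/4}$. They are bad independently, each with probability at least $e^{-C_R/\rho}$. This is at least $L^{-1/4}$ if the constant in the theorem is large. By Chernoff's inequality, at least $\frac12ne^{-C_R/\rho}$ teeth are bad, outside probability $e^{-\sqrt L/8}$.

By (19), each bad tooth contributes at least $1/(C\rho)$ to $\|H^{(i)}\|^2$, for every $i$. On the other hand, $\|x^\natural\|^2=O(Rn/\rho)$. This proves (b). ∎

## V. Conclusion

For signals with independent uniform Fourier phases, alternating minimization is globally convergent and stable when a small constant fraction of moderately long packets is lost at random. For arbitrary fixed patterns, its range of guaranteed exact recovery has order $L/\log L$. A single gap shows that this order cannot be improved, although the solution stays unique for much longer gaps.

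Our constants are small, so the convergence theorems do not cover the loss rates tested in [2]. The stagnation theorem supports the role of local minima suggested there, but it does not address AM initialized by CR. The best constants remain open, as does the behavior of the zero initialization for white noise with a long gap.
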